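# Acceleration of the Steepest Descent Method by a Monotone Line Search on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how fast the steepest descent method can be when no step may increase the minimized function. A deterministic backtracking line search is constructed whose steps all satisfy Armijo's condition and which needs no bounds for the Hessian matrix. For every convex function with a Lipschitz continuous gradient and a minimizer, the error in the function value after $n$ steps is $O(n^{-1.119})$, instead of the classical $O(n^{-1})$. If the function is also strongly convex with condition number $\kappa$, the same algorithm reaches the relative accuracy $\varepsilon$ in $O(\kappa^{0.894}\ln(1/\varepsilon))$ steps. The bounds do not depend on the dimension and hold also for the projected method on any closed convex set. Each step needs a logarithmic number of trial points, and the choice of the first trial step adds only a logarithmic term. Conversely, for every large $\kappa$ we give a strongly convex function of at most $\kappa$ variables on which every monotone sequence of gradient steps needs $\Omega(\kappa^{3/4})$ steps to halve the initial error. Thus monotone line searches can give a polynomial acceleration, but none of them, random or deterministic, guarantees the order $\sqrt\kappa$ on this class. The gap between the two exponents remains open.

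**Keywords** Optimization · Gradient methods · Line search · Monotone convergence · Acceleration · Lower bounds

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

Let $V:\mathbb R^M\to\mathbb R$ be a convex function whose gradient is Lipschitz continuous with constant $\Lambda$. Suppose that it takes its minimal value $V_*$ at a point $x_*$. The steepest descent method of Cauchy [7] creates the iterates

$$x_j=x_{j-1}-\gamma_j\nabla V(x_{j-1}),\qquad j\ge1. \tag{1.1}$$

We call the process *monotone* if

$$V(x_j)\le V(x_{j-1})\quad\text{for all } j. \tag{1.2}$$

The exact line search, Armijo's backtracking [4] and the other classical line searches all have this property.

Denote $R=\|x_0-x_*\|$. If $V$ is strongly convex with constant $\lambda$, denote $\kappa=\Lambda/\lambda$. The classical guarantees are $V(x_n)-V_*=O(\Lambda R^2/n)$ and, in the strongly convex case, $O(\kappa\ln(1/\varepsilon))$ steps for the relative accuracy $\varepsilon$. For the exact line search the latter bound is sharp [8].

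For quadratic functions, a better choice of step lengths replaces $\kappa$ by $\sqrt\kappa$. Kalousek [11] proved that independent inverse step lengths with the arcsine distribution on $[\lambda,\Lambda]$ give almost surely the asymptotic rate of the Chebyshev method, and that this distribution is the only optimal one; see also [13]. His process is far from monotone. In his experiments with non-quadratic functions, large excursions often caused divergence, and the estimation of $\lambda$ and $\Lambda$ was a further difficulty. He therefore suggested admitting only those random steps which decrease the function, as in the relaxed method of Raydan and Svaiter [14]; see [11, Sect. 7, item 5]. He also pointed to problems constrained to boxes.

Later work extended the acceleration beyond quadratic functions by allowing uphill steps. Altschuler and Parrilo proved the asymptotic result of [11] for separable functions [3]. For all smooth convex functions they constructed the silver schedules [1, 2], based on the numbers

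$$\rho=1+\sqrt2,\qquad s=\log_\rho2=0.7864\ldots \tag{1.3}$$

These give the error $O(n^{-1/s})$ at selected indices $n$, and the complexity $O(\kappa^{s}\ln(1/\varepsilon))$. Rules for composing such schedules were found in [9, 16], and a proximal version in [6]. The silver exponent is optimal for step lengths fixed in advance [10]. Zhang, Lee, Du and Chen [17] concatenated silver schedules into one infinite schedule with the error $O(n^{-2/(1+s)})$ at every index, but it does not guarantee (1.2).

Recent adaptive and random rules exceed the silver exponent [18, 19]. The work [19] treats unknown $\Lambda$ and reports the expected error $O(n^{-1.3608})$ at the iterate with the smallest gradient. We know of no rule satisfying (1.2) for which an exponent better than the classical one has been proved on the whole class.

Three problems arise:

1. Decide whether a monotone line search can improve the classical order of convergence on all smooth convex functions.
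2. If it can, achieve this without knowing $\lambda$ and $\Lambda$, and also under convex constraints.
3. Decide whether a monotone process, such as the one suggested in [11], can guarantee the order $\sqrt\kappa$ for non-quadratic functions.

The first two problems are solved by Algorithm 1 and Theorem 1 in Sect. 2. The exponent obtained is that of [17]. Section 3 introduces the quantity on which the proof rests, and Sect. 4 uses it to count the steps. The third problem is answered in the negative in Sect. 5. Section 6 describes what remains open. The longer calculations are placed in two appendices. Exact arithmetic is assumed throughout.

## 2 Convergence of the Algorithm with Monotone Steps

From now on, except in Sect. 5, we minimize $V$ on a closed convex set $\mathcal C\subset\mathbb R^M$. The point $x_*$ is a minimizer on $\mathcal C$, $V_*=V(x_*)$, $x_0\in\mathcal C$, and $R>0$. Let $P$ be the orthogonal projection onto $\mathcal C$. For a step of length $\gamma>0$ from $x\in\mathcal C$ we put

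$$
\begin{aligned}
x^+&=P\big(x-\gamma\nabla V(x)\big),\\
m&=V(x)+\langle\nabla V(x)|x^+-x\rangle+\frac{\|x^+-x\|^2}{2\gamma},\\
g^+&=\nabla V(x^+)-\nabla V(x)+\frac{x-x^+}{\gamma}.
\end{aligned}
$$

We call $g^+$ the *reduced gradient* of the new iterate, and we set $g_0=\nabla V(x_0)$. For an iterate $x$ with reduced gradient $g$ we write $G_x=\|g\|^2$. The vector $g-\nabla V(x)$ lies in the normal cone of $\mathcal C$ at $x$. Hence

$$\langle g|u-x\rangle\le\langle\nabla V(x)|u-x\rangle\le V(u)-V(x)\quad\text{for } u\in\mathcal C. \tag{2.1}$$

Two acceptance tests are used:

$$\text{(A)}\quad V(x^+)\le m,\qquad\qquad\text{(B)}\quad V(x^+)+\frac\gamma2\|g^+\|^2\le m .$$

Test (A) is the usual backtracking test [5], and (B) implies (A). If $\mathcal C=\mathbb R^M$, the reduced gradient is the gradient, and (A) is Armijo's condition $V(x^+)\le V(x)-\frac\gamma2\|\nabla V(x)\|^2$. The following facts are standard.

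**Lemma 1** *Every step from an iterate $x$ satisfies*

$$\gamma m+\tfrac12\|x^+-u\|^2\le\gamma V(u)+\tfrac12\|x-u\|^2\quad\text{for } u\in\mathcal C, \tag{2.2}$$

$$V(x)-\frac\gamma2G_x\le m\le V(x)-\frac{\|x^+-x\|^2}{2\gamma}. \tag{2.3}$$

*In particular, $\|x^+-x\|^2\le\gamma^2G_x$. If $\gamma\le1/\Lambda$, the step passes both tests.*

*Proof* The point $x^+$ minimizes the 1-strongly convex function $u\mapsto\gamma\langle\nabla V(x)|u-x\rangle+\frac12\|u-x\|^2$ on $\mathcal C$. Together with the convexity of $V$, this gives (2.2). The choice $u=x$ gives the upper bound in (2.3). The lower bound follows from (2.1) by completing the square.

Put $d=x-x^+$ and $e=\nabla V(x)-\nabla V(x^+)$. Then $\gamma g^+=d-\gamma e$, and

$$m-V(x^+)-\frac\gamma2\|g^+\|^2=V(x)-V(x^+)-\langle\nabla V(x^+)|d\rangle-\frac\gamma2\|e\|^2\ge\Big(\frac1{2\Lambda}-\frac\gamma2\Big)\|e\|^2 .$$

The last inequality holds for every convex function with $\Lambda$-Lipschitz gradient [12, Theorem 2.1.5]. ∎

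In the algorithm, each long step is followed by a sequence of steps whose total length is $\rho$ times larger. That sequence is created by the same procedure.

**Algorithm 1** Choose $x_0\in\mathcal C$ and any $\tau>0$, and run $\mathcal D(\tau,\infty)$. The procedure $\mathcal D(\bar\gamma,T)$ has its own variables $\gamma,t,c$ and acts on the current iterate as follows:

1. Set $\gamma=\bar\gamma$. While test (B) fails, divide $\gamma$ by $\rho$. Make the step, and set $t=c=\gamma$.
2. If $t=T$, return.
3. If $t=c$, multiply $c$ by $\rho$.
4. Set $\gamma=(c-t)/(1+\rho)$. While test (A) fails, halve $\gamma$. Make the step.
5. Run $\mathcal D(\rho\gamma,\rho\gamma)$, increase $t$ by $(1+\rho)\gamma$, and go to 2.

All trial points lie on the current gradient ray, or on its projection. An accepted step is never withdrawn, and the recursion stores only scalars.

**Definition 1** The *length* of a sequence of steps is the sum of its step lengths. The run $\mathcal D(\tau,\infty)$ is the *outer call*, and all other calls are *inner*. Within a call:

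1. the step made in item 1 is the *opening step*;
2. a step made in item 4, together with the following inner call, is a *segment*; it is *shortened* if $\gamma$ was halved at least once, and *full* otherwise;
3. the segments with the same value $c$ form a *stage*; the stage is *short* if $c\le1/\Lambda$.

Consider a segment which starts at $t=a$ with a step of length $h$. Its inner call has length $b=\rho h$, and the whole segment has length $H=h+b$. Since $\rho^2=2\rho+1$ and $c/\rho\le a<c$, we have

$$H=\sqrt2\,b=\rho(b-h),\qquad b\le c/\rho\le a. \tag{2.4}$$

In a shortened segment the trial length $2h$ was rejected. By Lemma 1 and (2.4), such a segment satisfies

$$2h>1/\Lambda,\qquad b\le a/2. \tag{2.5}$$

An inner call with $T\le1/\Lambda$ consists of one step. By (2.4), (2.5) and induction on $\lceil\log_\rho(\Lambda T)\rceil$, every inner call terminates, and its length is exactly $T$. Every stage consists of finitely many shortened segments followed by one full segment, which ends at $t=c$.

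The value $c$ of a stage of an inner call was rejected in item 1. So inner calls have no short stages. The outer call has short stages only if its opening step has length $\tau$, and each of them consists of two steps. Together they contain at most

$$\ell=2\log^+_\rho\frac1{\Lambda\tau}$$

steps, where $\log^+=\max(\log,0)$. Finally, denote

$$\beta=\frac{1+s}2=0.8932\ldots,\qquad\alpha=1-\beta=\frac{1-s}{2}.$$

**Theorem 1** *Let $V$ be convex on $\mathbb R^M$ with $\Lambda$-Lipschitz gradient, let it attain its minimum on the closed convex set $\mathcal C$, and let the iterates be created by Algorithm 1.*

1. *Every step satisfies $V(x_j)\le V(x_{j-1})-\|x_j-x_{j-1}\|^2/(2\gamma_j)$.*
2. *For every $\varepsilon>0$ we have $V(x_n)-V_*\le\varepsilon$ whenever*
$$n\ge\ell+250\max\big(1,\Lambda R^2/\varepsilon\big)^{\beta}.$$
*Until this accuracy is reached, each step uses at most $2+\log_2^+\big(\Lambda\max(\tau,R^2/\varepsilon)\big)$ trial points.*
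3. *If $V$ is also $\lambda$-strongly convex and $0<\varepsilon\le\frac12$, then $V(x_n)-V_*\le\varepsilon\,(V(x_0)-V_*)$ whenever*
$$n\ge2\ell+C\kappa^{\beta}\ln(1/\varepsilon),$$
*where $C$ is an absolute constant.*

Statement 1 follows from (A) and (2.3). Statement 2 is proved in Sect. 4, and statement 3 in Appendix 2. Statement 2 gives the error $O(n^{-1/\beta})$ at all large indices, with $1/\beta=1.1195\ldots$

## 3 Reserve of a Sequence of Steps

**Definition 2** Let consecutive steps with lengths $\gamma_i$ and values $m_i$ lead from $x$ to $z$, and let $T=\sum\gamma_i$. Their *reserve* is

$$S=\sum_i\gamma_im_i-TV(z)-\tfrac12T^2G_z .$$

For a single step, $S\ge0$ is test (B). Summation of (2.2) gives

$$S+\tfrac12T^2G_z+T\big(V(z)-V(u)\big)+\tfrac12\|z-u\|^2\le\tfrac12\|x-u\|^2\quad\text{for } u\in\mathcal C. \tag{3.1}$$

The inequality $S\ge0$ is a $\Lambda$-free analogue of the inequalities which define composable schedules in [9, 16], and the next lemma follows their composition argument. Here we also need the size of $S$. By (3.1), the reserve of the whole run never exceeds $R^2/2$. We shall show that every shortened segment adds a definite amount to it, so the line search cannot shorten too many steps.

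Consider a segment from $x$ to $z$ with the parameters $a,h,b,H$ of (2.4). Let $S'$ be the reserve of its inner call and $g$ the reduced gradient at $x$. Put

$$w=x-z,\qquad D(u)=V(u)-V(x)-\langle g|u-x\rangle,\qquad X=G_x-G_z-\frac{2S'}{b^2}. \tag{3.2}$$

By (2.1), $D\ge0$ on $\mathcal C$.

**Lemma 2** *Every segment satisfies*

$$\|w-Hg\|^2+2HD(z)\le\frac\rho2H^2X, \tag{3.3}$$

*and hence $X\ge0$. Appending the segment to the preceding steps of its call changes their reserve by an amount*

$$\sigma\ge\frac{t^2}{b^2}S'+\frac12(a+h)(a-b)X,\qquad t=a+H. \tag{3.4}$$

**Lemma 3** *Every shortened segment satisfies $X\ge G_x/(3\Lambda b)$.*

Both proofs are given in Appendix 1.

The opening step has a nonnegative reserve, and $a\ge b$ by (2.4). Induction on the depth of the recursion therefore shows that $S'\ge0$ and $\sigma\ge0$ for every segment. The reserve of every call is thus nonnegative after its opening step and after each of its segments. By (3.2), we also have $G_z\le G_x$ for every segment.

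For a shortened segment, (2.5) gives $t^2\le(1+1/\sqrt2)^2a^2\le3a^2$. So $\frac12(a+h)(a-b)\ge a^2/4\ge t^2/12$, and the two lemmas yield

$$\sigma\ge\frac{t^2}{b^2}\Big(S'+\frac{b\,G_x}{36\Lambda}\Big). \tag{3.5}$$

## 4 Number of Steps

We may assume $\Lambda=1$, because dividing $V$ by $\Lambda$ and multiplying $\tau$ by $\Lambda$ leaves the iterates unchanged. For $T>0$, let $j(T)$ be the least integer $j\ge0$ with $T\le\rho^j$, and put $\nu(T)=2^{j(T)+1}$. The function $\nu$ is nondecreasing, and

$$\nu(T)\le4T^s\quad\text{for } T\ge1/\rho. \tag{4.1}$$

Since $\rho^7<2^9$, we have $s>7/9$ and $\alpha<1/9$.

**Lemma 4** *Let $\Lambda=1$ and $\eta>0$. Consider an inner call with length $T$ and reserve $S$. Let $N$ be the number of its steps up to its first iterate with $\|g\|<\eta$, or the number of all its steps if there is no such iterate. Then*

$$N+1\le\nu(T)+120\,T^{s-\alpha}\big(S/\eta^2\big)^{\alpha}. \tag{4.2}$$

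*The same bound, with $\ell$ added, holds for an initial part of the outer call which ends at $t=c=T$.*

*Proof* For inner calls we use induction on $j(T)$. If $j(T)=0$, then $N\le1$ and $\nu(T)=2$. The calculation below gives the induction step, and afterwards the statement for the outer call.

Let $I$ be the set of those segments of the call whose first step is among the $N$ counted steps. Each of them starts at an iterate with $\|g\|\ge\eta$. For $i\in I$, let $b_i,S_i,N_i$ be the length, the reserve and the count of its inner call, and let $t_i$ be the value of $t$ at its end. Put

$$Y_i=\begin{cases}S_i/\eta^2&\text{for a full segment},\\ S_i/\eta^2+b_i/36&\text{for a shortened segment}.\end{cases}$$

The opening step and the remaining segments contribute nonnegative amounts to $S$. Therefore (3.4) and (3.5) give

$$\sum_{i\in I}\frac{t_i^2}{b_i^2}Y_i\le\frac S{\eta^2}. \tag{4.3}$$

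Since $b_i\le T/\rho$, the bound (4.2) is available for the inner call of each segment. A shortened segment has $b_i>1$ by (2.5), so

$$\nu(b_i)\le4b_i^s\le4\cdot36^{\alpha}\,b_i^{s-\alpha}Y_i^\alpha\le6\,b_i^{s-\alpha}Y_i^\alpha .$$

Consequently, the number $N_i+1$ of counted steps of a segment satisfies

$$N_i+1\le126\,b_i^{s-\alpha}Y_i^\alpha+\begin{cases}\nu(b_i)&\text{for a full segment},\\0&\text{for a shortened segment}.\end{cases} \tag{4.4}$$

Moreover, $N+1\le2+\sum_{i\in I}(N_i+1)$.

We first sum the terms $\nu(b_i)$. Each stage has one full segment, and $b_i\le c/\rho$. A stage which is not short has $c=T\rho^{-k}$ with $0\le k<j(T)$, and then $\nu(c/\rho)=2^{j(T)-k}$. Such stages contribute at most $\nu(T)-2$ in total. Short stages contribute 2 each, hence at most $\ell$, and they occur only in the outer call.

For the other terms we use $s+\alpha=\beta=1-\alpha$. Put $\theta=2\alpha/\beta<\frac14$. Hölder's inequality and (4.3) give

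$$\sum_{i\in I}b_i^{s-\alpha}Y_i^\alpha=\sum_{i\in I}\big(b_it_i^{-\theta}\big)^{\beta}\Big(\frac{t_i^2}{b_i^2}Y_i\Big)^{\alpha}\le\Big(\sum_{i\in I}b_it_i^{-\theta}\Big)^{\beta}\Big(\frac S{\eta^2}\Big)^{\alpha}.$$

The segments occupy disjoint intervals $(t_i-\sqrt2\,b_i,\,t_i)$ in $(0,T)$. Hence

$$\sum_{i\in I}b_it_i^{-\theta}\le\frac1{\sqrt2}\int_0^Tt^{-\theta}\,dt\le\frac4{3\sqrt2}\,T^{1-\theta}=\Big(\frac89\Big)^{1/2}T^{1-\theta}.$$

Here $(1-\theta)\beta=s-\alpha$ and $(8/9)^{\beta/2}\le(8/9)^{4/9}\le77/81$. Since $126\cdot77/81<120$, the bound (4.2) follows. ∎

*Proof of statement 2 of Theorem 1* Put $\eta=\varepsilon/R$ and $Q=R/\eta=R^2/\varepsilon$. The outer call passes through the values $t=c=\gamma_1\rho^k$, $k\ge0$. Let $T$ be the first of them which exceeds $Q$. Let $z$ be the corresponding iterate and $S\ge0$ the reserve. By (3.1) with $u=x_*$,

$$S\le R^2/2,\qquad G_z\le R^2/T^2<\eta^2 .$$

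So an iterate with $\|g\|<\eta$ has appeared; let $x_N$ be the first one. If $T=\gamma_1$, then $N\le1$. Otherwise $T\le\rho Q$, and Lemma 4 gives

$$N\le\ell+8\max(1,Q)^s+120(\rho Q)^{s-\alpha}Q^{2\alpha}\le\ell+250\max(1,Q)^\beta .$$

Every accepted step has $m\ge V(x^+)\ge V_*$. By (2.2), the distance from $x_*$ never increases. Thus (2.1) gives $V(x_N)-V_*\le\eta R=\varepsilon$, and monotonicity preserves this bound at all later indices.

It remains to count the trial points. Summing (2.2) with $u=x_*$ and using $m_j\ge V(x_n)$ for $j\le n$, we get

$$(\gamma_1+\dots+\gamma_n)\big(V(x_n)-V_*\big)\le R^2/2 .$$

The total length is therefore less than $R^2/\varepsilon$ until the accuracy $\varepsilon$ is reached. By (2.4), no trial length after the first step exceeds the total length so far. Each rejection divides the trial length at least by 2, and lengths up to $1/\Lambda$ are accepted. This gives the stated number. ∎

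## 5 A Lower Bound for All Monotone Processes

We return to $\mathcal C=\mathbb R^M$. The following theorem assumes nothing about the way the step lengths are chosen. They may be random, or computed with complete knowledge of $V$.

**Theorem 2** *There are absolute constants $c_0>0$ and $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ there exist a separable function $V$ of at most $\kappa$ variables, which is $\kappa^{-1}$-strongly convex and has a 1-Lipschitz gradient, and a point $x_0$, such that every sequence (1.1) with real step lengths which satisfies (1.2) has*

$$V(x_n)-V_*>\tfrac12\big(V(x_0)-V_*\big)\ge\frac{R^2}{4\kappa}\qquad\text{for all } n\le c_0\kappa^{3/4}.$$

*Consequently, no monotone rule guarantees the error $o(\Lambda R^2n^{-4/3})$ uniformly over smooth convex functions of all dimensions.*

Tsai, Fatkhullin, Zhang and He [15] used quadratic and asymmetric Huber functions to limit the rate of infinite schedules fixed in advance. Our construction has the same two ingredients, but one function must now defeat all sequences at once. Its first group of coordinates forbids steps much longer than $\sqrt\kappa$. Its second group then forces the mean step length to be $O(\kappa^{1/4})$.

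*Proof* Put $W=\lfloor\sqrt{\kappa/288}\rfloor$, $\Gamma=12W$ and $J=W^2+1$. Thus $2\Gamma^2\le\kappa$, and we may assume $W\ge9$. Define

$$\varphi(y)=\begin{cases}y^2/2&\text{for } y\le1,\\ y-\frac12+(y-1)^2/(2\kappa)&\text{for } y\ge1.\end{cases}$$

Let $\lambda_1,\dots,\lambda_J$ be the zeros of the Chebyshev polynomial of degree $J$ for the interval $[1/W,1]$. We take

$$V(y,v)=\sum_{i=1}^W\varphi(y_i)+\frac12\sum_{k=1}^J\lambda_kv_k^2 .$$

This function has the required smoothness, convexity and dimension, and $V_*=0$. The initial point is

$$y_i=1+iW,\qquad v_k=\sqrt{\frac{E_0}{J\lambda_k}},\qquad\text{where } E_0=\sum_{i=1}^W\varphi(1+iW)\ge\frac{W^3}2 .$$

Then $V(x_0)=\frac32E_0$.

Suppose that all steps made so far lie in $[0,\Gamma]$ and that their sum is $t<W^2/32$. We prove three facts about the current iterate.

(a) *All $y_i$ lie in $[-2(\Gamma-1),\,1+\kappa]$.* This holds initially. If $0\le y\le1+\kappa$, then $0\le\varphi'(y)\le\min(y,2)$, and a step leads into $[-2(\Gamma-1),y]$. If $-2(\Gamma-1)\le y<0$, it leads to $(1-\gamma)y\in[y,2\Gamma^2]$.

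(b) *The value of $V$ exceeds $V(x_0)/2$.* Put $\Pi=\prod_j(1-\gamma_j/\kappa)\in(0,1]$ and

$$z_i=1-\kappa+(iW+\kappa)\Pi,\qquad i=0,\dots,W.$$

These numbers do not increase during the process. If $i\ge1$ and $z_i\ge1$, the $i$th coordinate has never left $[1,\infty)$, and $y_i=z_i$. From $\Pi\ge1-t/\kappa$ we get $z_i\ge1+iW-2t$.

If $z_i\ge1$, then $\varphi(y_i)\ge\varphi(1+iW)-4t$, because $\varphi'\le2$ on $[1,1+\kappa]$. If $z_i<1$, then $\varphi(1+iW)\le2iW<4t$, and the same inequality holds. Summation gives $V\ge E_0-4Wt>\frac34E_0$.

(c) *The next step lies in $[0,\Gamma]$ as well.* The gradient is nonzero by (b), so a negative step increases $V$. Let $\gamma>\Gamma$. No term $\lambda_kv_k^2$ decreases, because $\gamma\lambda_k>2$.

No term $\varphi(y_i)$ decreases by more than $4\gamma$. For $y_i\ge0$ this follows from convexity and $0\le\varphi'(y_i)\le2$. For $y_i<0$, the new coordinate is $y'=(\gamma-1)|y_i|\ge y_i^2/2$ by (a), and $\varphi(y')\ge y'-\frac12$.

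Further, $z_0\le1\le z_W$, and consecutive numbers $z_i$ differ by at most $W$. So some coordinate satisfies $1\le y_i\le1+W$, and for it $\varphi(y_i)\le4\gamma$. The step moves it to a point not greater than $2W-\gamma$. The total change of $V$ is therefore at least

$$\tfrac12(\gamma-2W)^2-4\gamma W,$$

which is positive for $\gamma>12W$. This proves (c).

Now assume $V(x_n)\le V(x_0)/2$. By (b), (c) and induction, there is an index $N\le n$ such that $\gamma_1,\dots,\gamma_N\in[0,\Gamma]$ and $\sum_{j\le N}\gamma_j\ge W^2/32$. If $N>W^2$, we are done. Otherwise consider the polynomial $q(\xi)=\prod_{j\le N}(1-\gamma_j\xi)$.

Let $\phi$ be the arcsine distribution on $[1/W,1]$. The Gauss–Chebyshev quadrature with $J$ nodes is exact for $q^2$, so

$$\frac{E_0}2\int q^2\,d\phi=\frac{E_0}{2J}\sum_{k=1}^Jq(\lambda_k)^2\le V(x_N)\le\frac32E_0 .$$

Expand $q$ in the orthonormal basis $1,\sqrt2\,T_1,\sqrt2\,T_2,\dots$ of Chebyshev polynomials for this interval. At $\xi=-1/W$ we have $|T_k|=\cosh k\zeta$, where $\cosh\zeta=(W+3)/(W-1)$. Hence $\zeta^2\le8/(W-1)\le9/W$. The Cauchy–Schwarz inequality gives

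$$q(-1/W)\le\sqrt{6(N+1)}\,e^{N\zeta}\le4We^{3N/\sqrt W}.$$

On the other hand, $\ln(1+u)\ge u/5$ on $[0,12]$, so

$$q(-1/W)=\prod_{j\le N}(1+\gamma_j/W)\ge e^{W/160}.$$

Therefore $N\ge\frac13\sqrt W\,\big(W/160-\ln(4W)\big)$. This exceeds $c_0\kappa^{3/4}$ for a suitable $c_0$ and all large $\kappa$.

Strong convexity gives $V(x_0)\ge R^2/(2\kappa)$. The last assertion follows by taking $\kappa=\max\big(\kappa_0,(n/c_0)^{4/3}\big)$. ∎

The difficulty of this function comes from (1.2). Without that condition, the steps $\gamma_1=W^2+1$ and $\gamma_2=1$ annihilate all the coordinates $y_i$. Chebyshev steps for $[1/W,1]$ then bring the error below half of its initial value in $O(\kappa^{1/4}\ln\kappa)$ further steps.

## 6 Possible Improvements

1. The best exponent of $\kappa$ that a monotone rule can guarantee lies between $3/4$ and $\beta$. We do not claim that either value is sharp. Both have the form $(1+s')/2$, with $s'=\frac12$ for Chebyshev steps and $s'=s$ for silver steps. This suggests that a monotone version of the rules in [18, 19] could lower $\beta$.
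2. Theorem 2 concerns the first halving of the error, in a dimension that grows with $\kappa$. It does not bound the asymptotic rate on one fixed function, nor the complexity in a fixed dimension.
3. The constants have not been optimized. The behavior of Algorithm 1 under rounding errors has not been studied, and no numerical tests are reported.

## 7 Conclusions

Uphill steps are not necessary for a polynomial acceleration of the steepest descent method on smooth convex functions. A backtracking search with recursively chosen trial lengths achieves it without any knowledge of $\lambda$ or $\Lambda$, also on boxes and other closed convex sets.

Monotonicity nevertheless limits the acceleration. Theorem 2 applies to every realization of a random process, so the filtered arcsine process suggested in [11] cannot guarantee the order $\sqrt\kappa$ in finite time, even for separable functions. For the same reason, no monotone rule can match the exponent $1.3608>4/3$ reported in [19].

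## Appendix 1: Proofs of Lemma 2 and Lemma 3

*Proof of Lemma 2* Let $y$ be the iterate after the first step of the segment, and let $m$ be the value belonging to that step. Put

$$\Delta=V(x)-V(z),\qquad K=2S'+b^2G_z-h^2G_x=(b^2-h^2)G_x-b^2X .$$

Apply (3.1) to the inner call with $u=x$. Since $\|y-x\|^2\le h^2G_x$, we get

$$K\le2b\Delta-\|w\|^2. \tag{A.1}$$

Next apply it with $u=z$, and use (2.2) and (2.3) for the first step:

$$2S'+b^2G_z\le\|y-z\|^2\le\|w\|^2+2h\big(V(z)-m\big)\le\|w\|^2-2h\Delta+h^2G_x .$$

This means

$$K\le\|w\|^2-2h\Delta. \tag{A.2}$$

Multiply (A.1) by $b$ and (A.2) by $h$, add the results, and divide by $b-h$. By (2.4), we obtain

$$H^2G_x-\frac\rho2H^2X=\rho K\le2H\Delta-\|w\|^2 .$$

The substitution $\Delta=\langle g|w\rangle-D(z)$ gives (3.3).

The sum of (A.1) and (A.2) is $K\le(b-h)\Delta$, that is,

$$\Delta\ge HG_x-\frac{b^2}{b-h}X. \tag{A.3}$$

By Definition 2 and (2.3),

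$$
\begin{aligned}
\sigma&=hm+\big(S'+bV(z)+\tfrac12b^2G_z\big)-tV(z)-\tfrac12t^2G_z+aV(x)+\tfrac12a^2G_x\\
&\ge S'+(a+h)\Delta+\tfrac12(a^2-h^2)G_x-\tfrac12(t^2-b^2)G_z .
\end{aligned}
$$

Insert (A.3) and $G_z=G_x-X-2S'/b^2$, and note that $t^2-b^2=(a+h)(a+h+2b)$. The terms with $G_x$ cancel, and

$$\sigma\ge\frac{t^2}{b^2}S'+\frac{a+h}2\Big(a+h+2b-\frac{2b^2}{b-h}\Big)X .$$

Finally, $h+2b=\rho b$ and $2b^2/(b-h)=(\rho+1)b$. This proves (3.4). ∎

*Proof of Lemma 3* Let $\gamma=2h\le H$ be the last rejected length and $\tilde y$ the rejected trial point. Put

$$n_x=g-\nabla V(x),\qquad E(u)=V(u)-V(x)-\langle\nabla V(x)|u-x\rangle .$$

Then $D(u)=E(u)-\langle n_x|u-x\rangle$. The failure of test (A) means

$$2\gamma E(\tilde y)>\|\tilde y-x\|^2. \tag{A.4}$$

We compare $\tilde y$ with the point $\tilde u=x-(\gamma/H)w\in\mathcal C$ on the chord from $x$ to $z$. The function $D$ is convex and $D(x)=0$, so $D(\tilde u)\le(\gamma/H)D(z)$. Multiplying (3.3) by $(\gamma/H)^2$, we get

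$$\frac\rho2\gamma^2X\ge\|\tilde u-x+\gamma g\|^2+2\gamma D(\tilde u)=\Psi(\tilde u)+2\gamma E(\tilde u),$$

where

$$\Psi(u)=\|u-x+\gamma g\|^2-2\gamma\langle n_x|u-x\rangle .$$

The function $\Psi$ differs from $\|u-x+\gamma\nabla V(x)\|^2$ by a constant. So $\tilde y$ minimizes it on $\mathcal C$, and $\Psi(\tilde u)\ge\Psi(\tilde y)+\|\tilde u-\tilde y\|^2$. Also $\langle n_x|\tilde y-x\rangle\le0$ by (2.1). Therefore

$$\frac\rho2\gamma^2X\ge\|\tilde y-x+\gamma g\|^2+\|\tilde u-\tilde y\|^2+2\gamma E(\tilde u). \tag{A.5}$$

The function $E$ is nonnegative on $\mathbb R^M$ and has a $\Lambda$-Lipschitz gradient, so $\|\nabla E\|^2\le2\Lambda E$. Taylor's estimate at $\tilde u$ and the Cauchy–Schwarz inequality give

$$2\gamma E(\tilde y)\le\Big(\sqrt{2\gamma E(\tilde u)}+\sqrt{\Lambda\gamma}\,\|\tilde u-\tilde y\|\Big)^2\le(1+\Lambda\gamma)\big(2\gamma E(\tilde u)+\|\tilde u-\tilde y\|^2\big).$$

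Combining this with (A.4) and (A.5), we obtain

$$\frac\rho2\gamma^2X\ge\|\tilde y-x+\gamma g\|^2+\frac{\|\tilde y-x\|^2}{1+\Lambda\gamma}\ge\frac{\gamma^2G_x}{2+\Lambda\gamma}.$$

The last inequality follows by minimizing over the vector $\tilde y-x$. By (2.5), $\Lambda\gamma>1$, so $2+\Lambda\gamma<6\Lambda h$. Thus $X\ge G_x/(3\Lambda\rho h)=G_x/(3\Lambda b)$. ∎

## Appendix 2: Proof of Theorem 1 for Strongly Convex Functions

Let $\Lambda=1$ and $\lambda=1/\kappa$. All the implied constants below are absolute.

**Lemma 5** *If $g_k\ne0$, then an iterate with $\|g\|<\eta=\|g_k\|/2$ appears within $O(\kappa^\beta)$ steps after $x_k$, not counting the steps of short stages.*

*Proof* By strong convexity, a step with $\gamma>\kappa$ passes test (A) only if $x^+=x$. Then $x$ is the minimizer, and all later reduced gradients vanish. So no such step precedes $x_k$. A later one ends the count at the cost of one step, and we may disregard its segment. Every segment considered below thus has $b\le\rho\kappa$ and $H<4\kappa$.

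The run after $x_k$ consists of at most one opening step followed by whole segments. These are the remaining segments of the unfinished calls, from the innermost call outward. An opening step from $x$ does not increase $G$. Indeed, (3.1) with $u=x$ and (2.1) give

$$\tfrac12\gamma^2\|g^+\|^2\le\gamma\|g\|\,\|x^+-x\|-\tfrac12\|x^+-x\|^2\le\tfrac12\gamma^2\|g\|^2 .$$

Let $I$ be the set of those of these segments which begin before an iterate with $\|g\|<\eta$ appears after $x_k$.

Strong convexity and (2.1) give $D(z)\ge\|w\|^2/(2\kappa)$. Minimizing the resulting lower bound in (3.3) over $w$, we get

$$X\ge\frac2\rho\cdot\frac H{\kappa+H}\,G_x\ge\frac H{7\kappa}\,G_x,\qquad\text{hence}\quad G_z\le e^{-H/(7\kappa)}G_x .$$

The segments of $I$ other than the last one therefore have total length at most $7\kappa\ln4<10\kappa$. All of $I$ has length less than $14\kappa$.

Define $b_i$ and $Y_i$ as in the proof of Lemma 4, so that (4.4) holds. By (3.2) and Lemma 3, the decrease of $G$ across the $i$th segment is at least $2\eta^2Y_i/b_i^2$. Hence $\sum_IY_i/b_i^2\le2$, and Hölder's inequality gives

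$$\sum_Ib_i^{s-\alpha}Y_i^\alpha=\sum_Ib_i^{\beta}\big(Y_i/b_i^2\big)^\alpha\le2^\alpha(14\kappa)^\beta .$$

It remains to sum $\nu(b_i)$ over the full segments of $I$ outside the short stages.

An unfinished inner call of length $T$ has no segments if $T\le1$. Otherwise it contributes at most $\nu(T)\le4T^s$, as in Lemma 4. The lengths of these calls are at most $\rho\kappa$ and decrease at least by the factor $\rho$ with each level of the recursion. Their total contribution is $O(\kappa^s)$.

In the outer call, the stages with $1<c\le14\kappa$ contribute a geometric sum of order $\kappa^s$. The ends of the stages with $c>14\kappa$ are more than $14\kappa$ apart. So at most one of their full segments belongs to $I$, and it contributes at most $\nu(\rho\kappa)=O(\kappa^s)$.

Since $s<\beta$, summation of (4.4) proves the lemma. ∎

Now apply the argument of Sect. 4 with $\eta=R/\kappa$, that is, with $Q=\kappa$. Within $\ell+250\kappa^\beta$ steps it gives an iterate with

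$$\|g\|^2<\frac{R^2}{\kappa^2}\le\frac2\kappa\big(V(x_0)-V_*\big).$$

Starting there, apply Lemma 5 successively $\lceil\log_4(1/\varepsilon)\rceil$ times, stopping earlier if $g=0$. The short stages add at most $\ell$ steps in total. By strong convexity and (2.1), every iterate satisfies $V(x)-V_*\le\frac\kappa2\|g\|^2$. The iterate reached therefore has $V(x)-V_*\le\varepsilon\,(V(x_0)-V_*)$, and by monotonicity so do all later iterates. This proves statement 3. ∎
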